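# Extent Can Make Safety Undecidable for a Constant-Speed Unicycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter for a system with extent must keep an entire body inside a safe set. We ask whether this can be done without conservatism for a rigid body in three-dimensional space, carried horizontally by a unicycle with constant speed and bounded turning rate. Bodies and safe sets are compact and semialgebraic, and contact with the boundary is allowed. For every convex body satisfying an open condition at its lowest point, we construct a safe set in which it is undecidable whether a given initial state can be kept safe. In the same set, some state can be kept safe forever, but along no computable trajectory and within no semialgebraic controlled invariant set. The condition holds for ellipsoids arbitrarily close to a ball. For a ball centered above the unicycle's reference point, we prove that none of these phenomena occurs. The construction relies on exact contact, and the boundary of its safe set need not be smooth.

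## I. INTRODUCTION

Safety of a control system is usually certified by a controlled invariant set that avoids all obstacles. Control barrier functions (CBFs) describe such sets by inequalities and turn them into constraints on the input [1].

Srinivasan, Abate, Nilsson and Coogan [2] posed the problem of synthesizing a controller that keeps the whole volume, or *extent*, of a system safe. They gave a sum-of-squares controller and a sampling based controller, and applied them to a unicycle. They also noted that balls are exceptional, since a round extent can be absorbed by shrinking the safe set. Later work treats infinite families of constraints [3], sampled robot surfaces [4] and polytopes [5]. Such filters guarantee safety when their constraints remain feasible. For a vehicle that cannot stop, this leaves a basic question: can some method handle every initial state from which safety is possible?

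We show that it cannot, and that the extent is responsible. Consider a constant-speed unicycle with bounded turning rate that carries a convex semialgebraic body in $\mathbb R^3$. Suppose that the lowest point of the body satisfies the condition in Definition 2. Theorem 1 gives one compact semialgebraic safe set in which:

- it is undecidable whether an algebraic initial state can be kept safe;
- some algebraic state has safe trajectories, but no computable one;
- no barrier function built from polynomials, exponentials, minima and maxima certifies that state.

Theorem 2 shows that all three statements fail, in every compact semialgebraic safe set, when the body is rotationally symmetric about the vertical axis through the reference point. An arbitrarily small ellipsoidal deformation of a ball passes from the second situation to the first. Throughout, touching the boundary counts as safe, and Theorem 1 depends on this.

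Without differential constraints, semialgebraic motion planning is decidable for any shape [6]. Small-time controllability extends this to other systems [7], but a vehicle that cannot stop lacks that property. The closest positive result is by Fortune and Wilfong [8], who decide reachability for a bounded-curvature *point* among polygons. Theorem 2 borrows their decomposition of paths at obstacle contacts. Undecidability is known for other models, such as multi-mode systems [9].

Theorem 1 uses three known ideas: the Möbius monodromy of bicycle motion [10], Conway's arithmetic encoding of counter machines [11], and the simulation of counters by one-dimensional maps involving powers [12]. Its main new ingredient is a *gate*, a part of the safe set whose contact with a smooth convex body forces a prescribed nonlinear change of heading.

Section II collects background. Section III states the problem and develops tracks and gates. Section IV proves the two theorems. Section V applies them to ellipsoids and to barrier methods, and Section VI concludes.

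## II. MATHEMATICAL BACKGROUND

Let $e(\theta)=(\cos\theta,\sin\theta)$, and let $R_\theta$ be the planar rotation by $\theta$. We study the control affine system

$$\dot p=e(\theta),\qquad \dot\theta=u,\qquad |u|\le 1, \tag{1}$$

with measurable input. A *pose* $x=(p,\theta)$ is identified with $(p,e(\theta))\in\mathbb R^4$. It is *algebraic* if these four coordinates are.

Semialgebraic sets have real algebraic coefficients unless stated otherwise. We use quantifier elimination, analytic cell decomposition and semialgebraic choice [13]. We also use *transfer*: a nonempty semialgebraic set contains an algebraic point. In an *o-minimal structure* on the real field, every definable subset of $\mathbb R$ is a finite union of points and intervals. Semialgebraic sets with real coefficients form such a structure, and it remains o-minimal when the exponential and restricted analytic functions are added [14].

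A trajectory is *computable* if an algorithm approximates $x(t)$ to any requested accuracy at every rational time. We use two facts from computability theory.

- Two-counter machines simulate Turing machines. In particular, one fixed machine has a $\Sigma^0_1$-complete set of configurations from which it halts [15].
- There is an infinite computable binary tree with no computable infinite path, known as Kleene's tree; see [16].

## III. GUIDING A RIGID BODY BY CONTACT

### A. Problem Statement

Let the body $K$ and the safe set $\mathcal C$ be nonempty compact semialgebraic subsets of $\mathbb R^3$. The extent and the set of collision-free poses are

$$\mathcal E(x)=\{(p+R_\theta\xi,z):(\xi,z)\in K\},\qquad \mathcal F=\{x:\mathcal E(x)\subseteq\mathcal C\}.$$

The set $\mathcal F$ is compact and semialgebraic.

**Definition 1 (Viable Pose).** A trajectory is *safe* if it stays in $\mathcal F$. A pose is *viable* if a safe trajectory defined on $[0,\infty)$ starts there. A set $\mathcal I\subseteq\mathcal F$ is *controlled invariant* if each of its poses starts a trajectory that remains in $\mathcal I$ forever.

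**Problem 1.** Given an algebraic pose, decide whether it is viable. If it is, compute a safe trajectory and a controlled invariant set containing the pose.

Negative answers can always be confirmed.

**Lemma 1.** *An algorithm, given $\mathcal F$ and an algebraic pose, halts exactly when the pose is not viable.*

*Proof.* Consider inputs equal to $\pm1$ on consecutive intervals of length $1/n$. They track any admissible heading within $2/n$, and hence any trajectory on $[0,T]$ within $2(T+1)/n$. Search for integers $T,n$ such that each of these finitely many trajectories is, at some rational time in $[0,T]$, farther than $2(T+1)/n$ from $\mathcal F$. Success implies nonviability.

Conversely, suppose the pose is not viable. By Arzelà–Ascoli, there are $T$ and $c>0$ such that every trajectory reaches distance $c$ from $\mathcal F$ by time $T$. The search therefore succeeds. ∎

### B. Tracks

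Suppose that $K$ has a unique lowest point, the *tail*, with horizontal body coordinates $(-a,b)$, where $a>0$. We measure height from the tail. Its horizontal position $V=p+R_\theta(-a,b)$ satisfies $\dot V=R_\theta(1-ub,-ua)$. Put

$$J=\{\arg(1-ub,-ua):|u|\le1\}.$$

This is a compact interval in $(-\pi,\pi)$. Its length $|J|$ is less than $\pi$, and $0\in\operatorname{int}J$.

**Definition 2 (Twisted Tail).** A convex body $K$ as above has a *twisted tail* if its boundary near the tail is the graph of a smooth function $k$ with the following property. For some $\alpha_0\in\operatorname{int}J$, in horizontal coordinates centered at the tail with axes $e(\alpha_0)$ and $e(\alpha_0+\pi/2)$, the partial derivatives at the origin satisfy

$$k_{12}=0,\qquad k_{11}>k_{22}>0,\qquad k_{122}\ne0 .$$

Thus the low cross-sections are elongated across a feasible direction of travel, and their tips swing as the height increases. The condition is open under $C^3$ perturbations of a smooth convex body. We assume it until Section IV-B.

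Rescaling lengths changes the input bound but not $J$, so we take $a=1$. Let $s$ be the arclength of the tail's path and $\beta$ its direction. Then (1) is equivalent to

$$\frac{d\theta}{ds}=\sin(\theta-\beta),\qquad \beta-\theta\in J. \tag{2}$$

The speed of the tail is bounded above and away from zero.

A *track* is a finite chain of short counterclockwise arcs of radius $3/5$ with algebraic endpoints. Corners are allowed. The *monodromy* of a curve is the map from initial to final heading defined by the differential equation in (2).

**Lemma 2.** *Along a segment of length $s$, the quantity $\tan((\theta-\beta)/2)$ is multiplied by $e^s$. The monodromy of a short counterclockwise arc of radius $3/5$ is a Möbius transformation of $\tan(\theta/2)$ that depends analytically and semialgebraically on the endpoints.*

*Proof.* Put $\tau=\tan((\theta-\beta)/2)$. On a segment, $\tau'=\tau$. On the arc, $\tau'=\tau-\frac56(1+\tau^2)$. This is the projective flow of

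$$A=\begin{pmatrix}1/2&-5/6\\5/6&-1/2\end{pmatrix},\qquad e^{sA}=\cos\tfrac{2s}3\,I+\tfrac32\sin\tfrac{2s}3\,A .$$

The angle $2s/3$ is two fifths of the angle subtended by the arc. Its sine and cosine are therefore algebraic functions of the endpoints. ∎

A *network* $\Gamma$ is a finite directed plane graph made of tracks, in which the edges entering any vertex have directions differing by less than $\pi-|J|$. A tail that is confined to $\Gamma$ and starts forward always moves forward. Indeed, over a short time its velocity lies in a pointed cone, so it cannot reverse along an edge. At a vertex, its arrival direction and the reverse of an incoming edge cannot both lie in $\theta+J$.

A *base pose* is a pose whose tail is interior to an arc and for which $\beta-\theta=\alpha_0$. The next lemma will give the controller a choice.

**Lemma 3 (Fork).** *For every $\delta>0$ there are two tracks with common endpoints, and an algebraic entry heading, such that:*

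1. *Both tracks are shorter than $\delta/10$. They are graphs over one axis, with tangents within $\delta/10$ of that axis.*
2. *They have the same monodromy. From the entry heading, both are followed with $\beta-\theta\in\operatorname{int}J$.*
3. *They coincide up to a point where they split into two otherwise disjoint arcs. The motions in 2) pass through a base pose on each of these arcs.*
4. *Every forward route through their union is either* good, *meaning that it has the common monodromy, or* bad, *meaning that it sends the entry heading to a different exit heading.*

*Proof.* Take a very short arc with algebraic endpoints, and the solution of (2) that has $\beta-\theta=\alpha_0$ at its midpoint. Join five congruent copies so that the headings match at the joints. This track satisfies 1), is followed with $\beta-\theta\in\operatorname{int}J$, and carries a base pose on each arc. Since $(\beta-\theta)'\ge2/3$ on arcs, these properties survive small changes of the joints and of the entry heading.

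Move the four interior joints perpendicularly to the axis. The monodromy is a semialgebraic map from a small cube in $\mathbb R^4$ to a three-dimensional group, so it is not injective. By transfer, two distinct algebraic points have the same image. They define the two tracks.

The first arcs in which the tracks differ start at the same point. They lie on distinct nearby circles of equal radius, whose second intersection is nearly antipodal. This gives 3).

There are finitely many routes, and two distinct Möbius maps agree at no more than two points. An algebraic entry heading outside a finite set therefore gives 4). ∎

### C. Gates

Our safe sets have the form

$$\mathcal C=\bigcup_{x\in S}\mathcal E(x) \tag{3}$$

for a compact semialgebraic set $S$ of poses. Then $S\subseteq\mathcal F$. The only points of $\mathcal C$ at height zero are tails of poses in $S$. Hence every pose in $\mathcal F$ has the same tail as some pose in $S$.

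If $S$ consists of all poses with tail on a network, it follows that $\mathcal F=S$, and headings change by Möbius maps. To obtain other maps, we bend $S$ near a base pose. The difficulty is to ensure that the swept volume (3) admits no additional poses there.

Choose Cartesian coordinates $(X,Y)$ centered at the tail of the base pose, with the $X$-axis in the direction of travel. The arc is a graph $Y=c(X)$ with $c(0)=c'(0)=0$. Describe a pose by its tail $(X,Y)$ and the deviation $\vartheta$ of its heading from the base heading. For a function $\psi$ on $\mathbb R\times[-r,r]$, put

$$S_\psi=\{(X,\;c(X)+\psi(X,\vartheta),\;\vartheta):|X|,|\vartheta|\le r\},\qquad \nu=-\frac{k_{122}}{k_{11}k_{22}} .$$

**Lemma 4.** *Fix $C_0>0$, let $r$ be sufficiently small, and let $\Omega$ be a neighborhood of the origin in the plane. There is a neighborhood $U$ of the base pose with the following property. Suppose that $\psi$ is sufficiently small in $C^4$ and that, for all $X,\vartheta,\vartheta'$,*

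$$\nu\,\psi_\vartheta(X,\vartheta)\le0,\qquad |\psi_{\vartheta\vartheta}(X,\vartheta)|\le C_0|\psi_\vartheta(X,\vartheta')|. \tag{4}$$

*Then the extent of each pose in $U\setminus S_\psi$ contains a point lying in no $\mathcal E(x)$ for which $x\in S_\psi$ or the tail of $x$ is outside $\Omega$.*

*Proof.* For small $\zeta$ of either sign, write the section of the body at height $\zeta^2$ as $\zeta D_\zeta$, where

$$D_\zeta=\{\eta:k(\zeta\eta)/\zeta^2\le1\}.$$

These sets form a smooth family with positively curved boundaries, and $D_0$ is the ellipse $k_{11}\eta_1^2+k_{22}\eta_2^2\le2$. Put $f=c+\psi$ and

$$M(X,\vartheta,\zeta)=\max_{\eta\in R_\vartheta D_\zeta}\Big[\eta_2-\eta_1\int_0^1f_X(X-t\zeta\eta_1,\vartheta)\,dt\Big],\qquad W=f+\zeta M. \tag{5}$$

Multiplying the bracket by $\zeta$ and adding $f(X,\vartheta)$ gives $f(X-\zeta\eta_1,\vartheta)+\zeta\eta_2$. Now consider a point with abscissa $X$ and height $\zeta^2$ in the extent of a pose of $S_\psi$ with heading $\vartheta$. By this identity, its ordinate is at most $W$ if $\zeta\ge0$, and at least $W$ if $\zeta\le0$.

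As a function of $\eta$, the bracket is $C^2$-close to $\eta_2$. Its maximum is therefore nondegenerate, and is attained at the unique boundary point where its gradient is an outer normal. By the implicit function theorem, $M$ is $C^2$, and it converges in $C^2$ to its value for $\psi=0$ as $\psi\to0$ in $C^4$.

*Derivatives at the base pose.* Let $\psi=0$ and $X=0$. The bracket is $\eta_2+O(\zeta\eta_1^2)$. The maximizers of the bracket and of $\eta_2$ both have $\eta_1=O(|\vartheta|+|\zeta|)$. So $M$ agrees, up to third-order terms, with

$$M^*(\vartheta,\zeta)=\max_{\eta\in D_\zeta}(\eta_1\sin\vartheta+\eta_2\cos\vartheta).$$

The function $M^*(\vartheta,0)^2=2\sin^2\vartheta/k_{11}+2\cos^2\vartheta/k_{22}$ has a nondegenerate maximum at $\vartheta=0$. Also, $M^*_\vartheta(0,\zeta)$ is the coordinate $\eta_1$ of the point of $D_\zeta$ with largest $\eta_2$. At that point $\partial_1k(\zeta\eta)=0$, which gives $\eta_1=\nu\zeta+O(\zeta^2)$. Hence, at the origin,

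$$M_\vartheta=0,\qquad M_{\vartheta\vartheta}<0,\qquad M_{\vartheta\zeta}=\nu .$$

For small $r$ and $\psi$, it follows that on $[-r,r]^3$,

$$\sup M_{\vartheta\vartheta}+C_0\sup|M_\vartheta|<0. \tag{6}$$

*Choice of a contact height.* Take a pose $(X_0,Y_0,\vartheta_0)$ near the base pose, and put $\Delta=Y_0-f(X_0,\vartheta_0)$. Let $\eta(\zeta)$ be the point of $R_{\vartheta_0}D_\zeta$ with outer normal $(-f_X(X_0,\vartheta_0),1)$, and put $X(\zeta)=X_0+\zeta\eta_1(\zeta)$.

The gradient of the bracket in (5) is $(-f_X(X-\zeta\eta_1,\vartheta),1)$. Thus $\eta(\zeta)$ is the maximizer at $(X(\zeta),\vartheta_0,\zeta)$, and the extent of our pose contains

$$\big(X(\zeta),\;W(X(\zeta),\vartheta_0,\zeta)+\Delta,\;\zeta^2\big). \tag{7}$$

Put $\Lambda(\zeta)=\nu W_\vartheta(X(\zeta),\vartheta_0,\zeta)$. By (4), $\Lambda(0)\le0$. For the base pose and $\psi=0$, we have $X(\zeta)=O(\zeta^2)$ and $\Lambda(\zeta)=\nu^2\zeta^2+o(\zeta^2)$.

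Fix a small $\zeta_1>0$. Then choose $U$ and the bound on $\psi$ so that $\Lambda(\pm\zeta_1)>0$ throughout $U$. If $\zeta_1$ and $U$ are small enough, no extent with tail outside $\Omega$ contains (7) for $|\zeta|\le\zeta_1$.

*Exclusion.* Suppose $\Delta\ne0$. The intermediate value theorem gives a zero $\zeta$ of $\Lambda$ with $|\zeta|<\zeta_1$ and $\zeta\Delta\ge0$. There, $|\psi_\vartheta|=|\zeta||M_\vartheta|$. By (4) and (6), for every $|\vartheta|\le r$,

$$\operatorname{sign}(\Delta)\,W_{\vartheta\vartheta}(X(\zeta),\vartheta,\zeta)\le|\zeta|\big(C_0\sup|M_\vartheta|+\sup M_{\vartheta\vartheta}\big)\le0 .$$

So the critical point $\vartheta_0$ maximizes $\operatorname{sign}(\Delta)W(X(\zeta),\cdot,\zeta)$ on $[-r,r]$. The point (7) lies strictly beyond this extreme ordinate. It therefore belongs to no $\mathcal E(x)$ with $x\in S_\psi$. ∎

To *install a gate*, remove from $S$ the poses with tail on the subarc $|X|<r'$, and insert the part of $S_\psi$ with $|X|\le r'$. A *label* is an analytic semialgebraic function $y$ on $S_0$ that is constant along solutions of (2), with $y=0$ and $y_\vartheta\ne0$ at the base pose.

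**Lemma 5 (Gate).** *Choose finitely many algebraic base poses at distinct unbranched points of a network, each with a label. There is an arbitrarily small rational $\varepsilon\neq0$ with the following property. At each base pose, prescribe a semialgebraic $C^4$ germ $G$ having the same 4-jet at $0$ as $t\mapsto(1+\varepsilon)t$. Then semialgebraic gates can be installed so that, for the safe set (3), a pose arriving with sufficiently small label $t$ has exactly one safe passage through the gate, and leaves with label $G(t)$.*

*Proof.* We work at one base pose.

*Coordinates.* On $S_0$, the derivatives of $p$ with respect to $X$ and $\vartheta$ are proportional to $R_\theta(1-ub,-u)$ and $R_\theta(b,1)$. These vectors have determinant $1$. So $S_0$ is locally a graph over the $p$-plane, and the functions $X,y$ on $S_0$ define coordinates $(\sigma,y)$ on that plane.

Let $\mu$ be the slope $dy/d\sigma$ of the direction $e(\theta)$. Then $(\sigma,y,\mu)$ are analytic semialgebraic coordinates on poses, and $S_0=\{\mu=0\}$. The triple $(X,\vartheta,\mu)$ is also a coordinate system. In it,

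$$\sigma=X+\mu U_1,\qquad Y=c(X)+\mu U_2,$$

with $U_1,U_2$ analytic and $U_2\ne0$.

The function $\Psi=(yU_2)|_{S_0}$ has $\Psi_\vartheta\ne0$ at the base pose. This value does not depend on the label, because relabeling scales $y_\vartheta$ and $U_2$ by reciprocal factors. All base poses and their supporting circles are congruent, so the value is the same at every gate. We take $\varepsilon$ with $\varepsilon\nu\Psi_\vartheta<0$.

*Constants.* Call the solution of (2) through the base pose the reference. Make the following choices in order, with $\tan r$, $r'$ and $\omega$ rational.

1. Choose $C_0$ and then $r$ so that Lemma 4 applies and $\sup|\Psi_{\vartheta\vartheta}|<C_0\inf|\Psi_\vartheta|$ on $[-r,r]^2$.
2. Choose $r'<r$ so that the reference has $|\vartheta|<r$ for $|X|\le r'$. This subarc should avoid all vertices and all other gates.
3. Choose a disc $\Omega$ about the origin whose closure meets $\Gamma$ only in the subarc $|X|<r'$. Take $U$ from Lemma 4.
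4. Choose $\omega<r'/2$ so that the reference lies in $U$ for $|X|\le2\omega$.

Let $B$ be a nondecreasing semialgebraic $C^5$ function that equals $0$ for $\sigma\le-\omega$ and $1$ for $\sigma\ge\omega$. Let $\chi$ be a compactly supported semialgebraic $C^4$ cutoff equal to $1$ near $0$. Put

$$g(t)=\varepsilon t+\chi(t/t_0)\big(G(t)-(1+\varepsilon)t\big).$$

The last term tends to zero in $C^4$ as $t_0\to0$. For any $\varepsilon$ and $G$, we can therefore make $g/\varepsilon$ as close to the identity in $C^4$ as we wish.

*The surface.* The curves $y=t+B(\sigma)g(t)$, together with their tangent directions, form the semialgebraic surface

$$\Sigma:\quad \mu=B'(\sigma)g(t),\qquad t=t(\sigma,y).$$

It tends to $S_0$ in $C^4$ as $\varepsilon\to0$. Over $|X|,|\vartheta|\le r$, it is therefore $S_\psi$ for some $\psi$ that is small in $C^4$.

To verify (4), substitute $\mu=\varepsilon B'(X)v$. The equation of $\Sigma$ holds whenever

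$$v=\Big(1+\varepsilon vU_1\int_0^1B''(X+s\mu U_1)\,ds\Big)\frac{g(t)}{\varepsilon}.$$

For bounded $v$, the right side tends in $C^3$ to $y|_{S_0}$ as $\varepsilon\to0$ and $g/\varepsilon\to\mathrm{id}$. The implicit function theorem gives a solution $v$ that tends to $y|_{S_0}$ in $C^2$. Consequently

$$\psi=\varepsilon B'(X)\,vU_2,\qquad vU_2\to\Psi\ \text{ in }C^2.$$

This proves (4) for small $\varepsilon$, independently of $G$. It also shows that $\psi=0$ for $|X|\ge\omega$. For small $\varepsilon$, the tails of the other gates remain outside $\Omega$. Lemma 4 then gives $\mathcal F\cap U\subseteq\Sigma$.

*The passage.* The curve with $t=0$ is the reference. For small $t$, the curve is $C^2$-close to it. Hence it respects the input bound, stays in $S$, and lies in $U$ for $|X|\le2\omega$. It changes the label from $t$ to $t+g(t)=G(t)$.

Every safe passage from the same entry pose coincides with this one. Where $|X|\ge\omega$, the tail is confined to the arc and (2) determines the motion. Inside $U$, the pose is confined to $\Sigma$, which is a $C^1$ graph $\theta=\Theta(p)$. The equation $\dot p=e(\Theta(p))$ has unique solutions. ∎

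## IV. LIMITS OF SAFE CONTROLLER SYNTHESIS

### A. Bodies with a Twisted Tail

We now assemble a ring of tracks with sidings. The number of cells that the vehicle travels between sidings will encode the configuration of a counter machine.

**Theorem 1.** *Let $K$ be a compact convex semialgebraic body with a twisted tail. There is a compact semialgebraic safe set $\mathcal C\subset\mathbb R^3$ such that, for system (1):*

1. *The set of viable algebraic poses is $\Pi^0_1$-complete, and in particular undecidable.*
2. *There is a viable algebraic pose $x^*$ from which no safe trajectory on $[0,\infty)$ is computable.*
3. *No controlled invariant subset of $\mathcal F$ containing $x^*$ is definable in an o-minimal structure.*

*Proof.* **Step 1: One cell.** Fix $\delta>0$ such that $\tan\delta$ is rational, $[-6\delta,6\delta]\subset\operatorname{int}J$, and $6\delta<\pi-|J|$. Fix a fork for this $\delta$. We first describe a cell using straight segments, with a large integer parameter $L$.

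The *main line* joins $P=(0,0)$ to $P'=(2L,0)$. Put $P''=(L,L\tan\delta)$, and solve (2) backward along $P''P'$ from heading $0$ at $P'$. By Lemma 2, the heading at $P''$ is $-\delta+o(1)$ as $L\to\infty$.

Place the fork so that it ends at $P''$ and its good routes exit with this heading. Join $P$ to its start by a segment. The two segments and the fork form the *siding*. Their directions span at most $|\alpha_0|+3\delta<\pi$, so these three parts meet only at their endpoints.

Continue the solution backward to $P$. The first segment has direction $\delta+o(1)$, so the heading at $P$ is $\theta^\dagger=\delta+o(1)$. On both segments, $|\theta-\beta|\le3\delta$.

Use the coordinate $w=\tan(\theta/2)/\tan(\theta^\dagger/2)$. The main line acts by $w\mapsto\lambda w$, where $\lambda=e^{2L}$. The good routes of the siding act by one Möbius map $H_0$, with $H_0(1)=0$.

On a long segment, a heading that starts at a fixed positive distance from $\beta$ ends close to $\beta+\pi$. This violates the constraint in (2). We may therefore fix $L$ so large that the following hold with strict margins.

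- **(P1)** If $0\le w\le2/\lambda$, the main line can be followed, but the first segment of the siding cannot.
- **(P2)** If $w$ is close to $1$, the main line cannot be followed. The siding can be followed through either track of the fork. No bad route can be continued to $P'$.

**Step 2: The ring.** Place $m$ cells on the sides of a regular $m$-gon, traversed clockwise, with the sidings outside. Measure headings relative to the current side. Replace the main lines and the last segments of the sidings by fine chains of arcs of radius $3/5$.

By Lemma 2, the main line now acts between junctions by a Möbius map with algebraic coefficients, close to $w\mapsto e^{2L}w$. Use its repelling fixed point, instead of heading $0$, to position the fork. Then replace the first segment of the siding by a fine chain of arcs. Treat all cells identically.

Redefine $w$ as the projective coordinate that puts the repelling fixed point at $0$, the attracting one at $\infty$, and the new heading $\theta^\dagger$ at $1$. Again the main line acts by $w\mapsto\lambda w$, and the good routes act by a map $H_0$ with $H_0(1)=0$. Now $\lambda>1$, the coefficients of $H_0$, and the base poses are algebraic.

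For large $m$ and fine chains, the result is a network. Properties (P1) and (P2) persist, because solutions of (2) depend continuously on $\beta$.

**Step 3: The gates.** At each of the two base poses of a fork, take as label the value of $w$ obtained by continuing along that track to the next junction. Take $\varepsilon$ from Lemma 5, and put $H=(1+\varepsilon)H_0$. For rational $\rho\ge4$, define

$$\Phi_\rho(z)=z\,H^{-1}\big(\lambda|z/\lambda|^\rho\big).$$

Since $H^{-1}(0)=1$, this semialgebraic germ is $C^4$ and has the 4-jet of the identity.

Assign two exponents $\rho_j^0,\rho_j^1\ge4$ to cell $j$, and install its two gates with $G(t)=\Phi_{\rho_j^i}((1+\varepsilon)t)$. For $w$ close to $1$, a gate changes the heading very little, so bad routes remain impossible. The safe passages through the siding therefore realize exactly the maps

$$w\mapsto\Phi_{\rho_j^i}(H(w)),\qquad i=0,1.$$

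For integers $n\ge0$ and $N\ge N_0$, let $\langle j,n,N\rangle$ be the algebraic pose at the start of cell $j \bmod m$ with

$$w=\lambda^{-n}H^{-1}(\lambda^{1-N}).$$

Here $N_0$ is large enough for (P2) and Lemma 5 to apply when $n=0$, and for (P1) to apply when $n\ge1$. From these poses the tail can only move forward. Since $\Phi_\rho(\lambda^{1-N})=\lambda^{1-N}H^{-1}(\lambda^{1-\rho N})$, the possible transitions are exactly

$$\langle j,n,N\rangle\to\langle j+1,n-1,N\rangle\quad(n\ge1),\qquad \langle j,0,N\rangle\to\langle j+1,N-1,\rho_j^iN\rangle .$$

In our application $\rho_j^iN$ will be an integer. From one siding to the next, we obtain

$$\langle j,0,N\rangle\to\langle j+N,0,\rho_j^iN\rangle. \tag{8}$$

If the siding of cell $j$ is omitted, then $\langle j,0,N\rangle$ is not viable.

**Step 4: The machine.** Fix a two-counter machine with binary nondeterministic choices. Give each control state $q$ its own prime $p_q>5$. Encode the configuration $(q,n_1,n_2)$ by $\kappa=p_q2^{n_1}3^{n_2}$, and put $d=30\prod_qp_q$.

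The residue $j=\kappa\bmod d$ is nonzero, since $5\nmid\kappa$. It determines the control state and which counters vanish. So the successors of a nonterminal configuration have codes $r_j^0\kappa$ and $r_j^1\kappa$, for positive rationals $r_j^i$. The two coincide for a deterministic instruction.

Take $m$ to be a multiple of $d$. Choose an integer $Q>1$ with $Q\equiv1\pmod d$ and $Qr_j^i\ge4(d-1)$ for all $i,j$. Set

$$\rho_j^i=\begin{cases}d-1,& j\equiv0 \pmod d,\\ Qr_j^i/(d-1),& j\bmod d\text{ is the residue of a nonterminal configuration.}\end{cases}$$

Omit all other sidings, and define $\mathcal C$ by (3).

Let $d\mid j$ and $N=\kappa Q^l\ge N_0$. If $\kappa$ is nonterminal, two applications of (8) give

$$\langle j,0,N\rangle\to\langle j+N,0,(d-1)N\rangle\to\langle j+dN,0,\kappa'Q^{l+1}\rangle,$$

where $\kappa'$ is either successor of $\kappa$. If $\kappa$ is terminal, the middle pose is not viable. Thus $\langle j,0,\kappa Q^l\rangle$ is viable exactly when the machine has an infinite run from $\kappa$. Every safe trajectory from this pose on $[0,\infty)$ traces such a run.

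**Step 5: Conclusions.** Let the machine have two disjoint parts. The first is deterministic and universal. The second repeatedly guesses a bit, and halts when the guessed string leaves Kleene's tree. Fix $l$ with $Q^l\ge N_0$.

The map $\kappa\mapsto\langle0,0,\kappa Q^l\rangle$ is computable. Applied to the first part, it proves $\Pi^0_1$-hardness. Lemma 1 gives membership in $\Pi^0_1$. This proves 1).

Let $x^*$ encode the initial configuration of the second part. It is viable because the tree has an infinite path. From a computable safe trajectory we could compute which sidings are used, since each fork is at a fixed positive distance from the main lines. By (8), the gaps between these sidings give the integers $N$, and hence the run. This would yield a computable path in the tree, which proves 2).

Finally, let $\mathcal I\ni x^*$ be controlled invariant and definable in an o-minimal structure. At some junction $j$ with $d\mid j$, it contains $\langle j,0,N\rangle$ for infinitely many $N$. The numbers $H^{-1}(\lambda^{1-N})$ converge monotonically to $1$. By o-minimality, $\mathcal I$ contains $\langle j,0,N\rangle$ for all large $N$. These include $N=\kappa Q^{l'}$ with $\kappa$ terminal, and such poses are not viable. This contradiction proves 3). ∎

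### B. Round Bodies

We next show that the dynamics and the curved obstacles cannot produce these effects without the shape of the body.

Suppose that $K$ is invariant under rotations about the vertical axis $\xi=0$. Then $\mathcal F=F\times S^1$ for a compact semialgebraic set $F\subset\mathbb R^2$, computable by quantifier elimination. In this subsection, a *path* is a finite safe trajectory of (1). Shortest paths are taken between fixed poses. By Arzelà–Ascoli, they exist whenever some path does.

Divide $\partial F$ into finitely many vertices and *walls*. A wall is a $C^1$ arc, analytic in its interior, whose tangent direction varies by less than $1/10$. We arrange that its absolute curvature is either everywhere at most $1$, in which case the wall is *gentle*, or everywhere greater than $1$.

A *contact set* consists of all poses at one vertex, or all poses tangent to one closed wall with one orientation. The union $Z$ of the contact sets is compact, semialgebraic and one-dimensional. A path cannot cross a wall, so at interior times it meets $\partial F$ only in poses of $Z$.

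A *piece* is a segment, an arc of a unit circle of length at most $2\pi$, or a subarc of a gentle wall, contained in $F$. Let $L_0$ bound the lengths of pieces. Let $\mathcal R_n$ consist of the pairs of poses joined by a path with at most $n$ pieces whose trace has diameter at least $1/2$. This relation is compact and semialgebraic.

The first part of the next lemma follows the classical analysis of Dubins paths [17], [18].

**Lemma 6.** *Shortest paths contained in $\operatorname{int}F$ have a bounded number of pieces. Moreover, for every $T$ there is $n$ such that $\mathcal R_n$ contains all pairs joined by a path of length in $[1,T]$.*

*Proof.* A shortest path contains no full circle. In $\operatorname{int}F$, the maximum principle gives a constant vector $q$ and a function $\varphi$, not both zero, and a constant $h\ge0$ such that

$$\dot\varphi=-q\cdot e(\theta+\pi/2),\qquad q\cdot e(\theta)+|\varphi|=h,\qquad u=\operatorname{sign}\varphi\ \text{ where }\varphi\ne0 .$$

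If $q=0$, the path is one arc. If $h\ge|q|>0$, an arc between two zeros of $\varphi$ would be a full circle. The path then consists of at most an arc, a segment and an arc.

If $h<|q|$, the zeros of $\varphi$ are simple. The path consists of alternating unit arcs, and the inner arcs have common length $\ell=2\pi-2\arccos(h/|q|)\ge\pi$. If $\ell=\pi$, their centers advance by $2$ along a line, so their number is bounded.

If $\ell>\pi$, there are at most four arcs. Otherwise five consecutive centers satisfy $O_3-O_1=O_5-O_3$. The second arc has length $2\pi-2\arcsin(|O_3-O_1|/4)$, and similarly for the fourth. Move $O_3$ slightly, perpendicularly to $O_5-O_1$, and adjust $O_2,O_4$ to preserve tangency. Both arcs become shorter. The net turning is fixed, so the whole path becomes shorter, a contradiction.

For the second claim, cut the path at integer times. The endpoints of the first part are at least $\sin1>1/2$ apart. It therefore suffices to bound the number of pieces needed to replace a shortest path of length at most $1$.

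Such a path is a graph over any of its tangent lines, so it visits each vertex at most once. Suppose it visits an oriented wall twice. Over the tangent at the first visit, both curves are graphs, and the second visit lies ahead of the first. On a graph, curvature is the derivative of $\sin\theta$ with respect to the abscissa. The two curves thus have the same average curvature between the visits, so the wall is gentle.

Now traverse the path. If the current pose belongs to a contact set that is visited later, follow that wall to its last visit. Otherwise follow the path to its next visit to $Z$, or to its end. Each contact set is followed at most once. Each free stretch except the last is followed by a wall, or ends in a contact set that is never visited again. So there are boundedly many stretches, and the first claim bounds the pieces in each free one. ∎

Choose $T_0\ge2$ larger than the length of every path that consists of alternating unit arcs, contains no full circle, and has all inner arcs of length $\pi$. By Lemma 6, a shortest path spends only a bounded time between contacts.

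Along each shortest path we can therefore mark successive poses $z_0,z_1,\ldots\in Z$, with time gaps at least $T_0$ and bounded above. The same bounds apply to the time of $z_0$. Call the pairs $(z_k,z_{k+1})$ *steps*. Fix $n$ so that $\mathcal R=\mathcal R_n$ contains all pairs joined by paths with such durations.

**Lemma 7.** *Suppose that no closed path is reachable from a pose $x_1$. Then every point of $Z\times Z$ outside a finite set has a neighborhood containing a bounded number of steps of each shortest path from $x_1$.*

*Proof.* Choose $n'\ge n$ so that $\mathcal R'=\mathcal R_{n'}$ contains all pairs joined by a path of length in $[1,2nL_0+1]$. Cover $Z$ by finitely many semialgebraic arcs, so that $Z\times Z$ is covered by finitely many squares.

Outside a finite set, each point of a square has a rectangular neighborhood of the following kind. The rectangle is divided by a horizontal, vertical or strictly monotone curve. Each of $\mathcal R,\mathcal R'$ is a union of some of this curve and its two sides.

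*Case 1: $\mathcal R'$ is not just a strictly monotone curve.* If $(z,z')$ and $(\bar z,\bar z')$ belong to $\mathcal R'$ in the rectangle, then so does $(z,\bar z')$ or $(\bar z,z')$. Apply this to steps with indices $k<l$. The pair $(z_l,z_{k+1})$ would produce a reachable closed path. So $(z_k,z_{l+1})\in\mathcal R'$, and minimality gives $(l-k)T_0\le n'L_0$. This bounds the number of steps.

*Case 2: $\mathcal R'$ is a strictly monotone curve $(z(t),z'(t))$.* We show that the rectangle contains no step. We may assume that $\mathcal R$ is the same curve. Choose a semialgebraic family of paths $\Pi_t$, with at most $n$ pieces, that realizes these pairs. After enlarging the finite exceptional set, the pieces have constant types and positive lengths, and vary analytically. Merge consecutive arcs of the same circle.

Suppose that a step occurs at $t_0$. Then $\Pi_{t_0}$ has length at least $T_0$ and contains no full circle. For distinct $t,t'$ near $t_0$, no short connection leads from $\Pi_t$ to the corresponding part of $\Pi_{t'}$. Such a connection would put $(z(t),z'(t'))$ in $\mathcal R'$. This has three consequences.

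- No piece stays on a fixed wall, line or circle, since nearby paths would then share a pose.
- No piece is a segment. A segment whose line moves has a point with nonzero normal velocity. The family sweeps out a neighborhood of that point, and there one can steer between nearby lines.
- The centers $O_i(t)$ of consecutive arcs satisfy $O_{i+1}'\cdot(O_{i+1}-O_i)=0$. Otherwise their junction has nonzero normal velocity and so lies in $\operatorname{int}F$. Also $|O_{i+1}(t')-O_i(t)|>2$ for $t'$ on one side of $t$, and a short common tangent connects the paths.

Since $|O_{i+1}-O_i|=2$, the velocity $O_i'$ is perpendicular to both $O_{i+1}-O_i$ and $O_{i-1}-O_i$. It is not identically zero, so the centers are collinear for all $t$ near $t_0$. All inner arcs of $\Pi_{t_0}$ then have length $\pi$, contradicting the choice of $T_0$. ∎

**Theorem 2.** *Let $K$ and $\mathcal C$ be compact and semialgebraic, with $K$ invariant under rotations about the vertical axis $\xi=0$. Then viability of an algebraic pose is decidable, uniformly in $K$ and $\mathcal C$. For every viable algebraic pose, one can compute a safe trajectory and a semialgebraic controlled invariant set containing the pose.*

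*Proof.* Let $x_0$ be viable. We seek a *certificate*: an integer $n^*$ and a semialgebraic set $\mathcal X\ni x_0$ such that every pose of $\mathcal X$ is $\mathcal R_{n^*}$-related to a pose of $\mathcal X$. Real coefficients are allowed for now. If a closed path is reachable from $x_0$, Lemma 6 gives a certificate with at most two poses. Assume that none is.

*Long shortest paths exist.* Suppose that, from each pose reachable from $x_0$, the shortest paths had bounded length. Then the sets $\mathcal A(x)$ of viable poses reachable from $x$, for $x\in\mathcal A(x_0)$, would be nonempty and compact. By Zorn's lemma, one of them is minimal. If $x'$ lies one time unit along an infinite safe trajectory from its pose $x$, then $\mathcal A(x')=\mathcal A(x)\ni x$. This gives a closed path, a contradiction.

So some reachable pose starts arbitrarily long shortest paths. A diagonal limit of their marked poses gives an infinite sequence $z_k\in Z$, reachable from $x_0$, with $(z_k,z_{k+1})\in\mathcal R$. Its terms are distinct. By Lemma 7, it has only finitely many accumulation points.

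*Reduction to one variable.* Near these points, $Z$ consists of finitely many half-branches. Parametrize each semialgebraically by a small interval $[0,t^*]$. For large $k$, the pose $z_k$ lies on a branch $i_k$ and has parameter $t_k>0$, with $t_k\to0$.

Form the directed graph of pairs $(i,j)$ that occur infinitely often as $(i_k,i_{k+1})$. Every edge lies on a simple cycle. Let $f_{ij}(t)$ be the least parameter on branch $j$ to which parameter $t$ on branch $i$ is $\mathcal R$-related.

This semialgebraic function satisfies $0\le f_{ij}(t_k)\le t_{k+1}$ infinitely often. Near $0$ it is therefore defined, continuous and nondecreasing, with $f_{ij}(0)=0$.

*A nonexpanding cycle exists.* Suppose that the composite around every simple cycle exceeds $t$ for all small $t>0$. Then each $f_{ij}$ is positive for small $t>0$. Start at a large index $k_0$, and erase cycles from the walk $i_{k_0},\ldots,i_k$ as they form.

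By monotonicity and induction, $t_k$ is at least the composite along the remaining simple path, evaluated at $t_{k_0}$. There are finitely many such values, and all are positive. This contradicts $t_k\to0$.

Hence the composite around some simple cycle is at most $t$ for all small $t$. A short initial interval of its starting branch is mapped into itself and contains some $z_k$. Together with $x_0$, this interval is a certificate.

*The algorithm.* For a fixed format of $\mathcal X$, being a certificate is a first-order condition on its coefficients. By transfer, an algebraic viable pose has a certificate with algebraic coefficients. Conversely, a certificate proves viability, since every transition takes time at least $1/2$.

Enumerate candidates and test them by quantifier elimination, while running Lemma 1 in parallel. Exactly one search halts. Given a certificate, successive algebraic choices of transitions produce a computable safe trajectory. The poses on paths with at most $n^*$ pieces from $\mathcal X$ to $\mathcal X$ form a semialgebraic controlled invariant set. ∎

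## V. CASE STUDIES

### A. Case Study 1: From a Ball to an Ellipsoid

For rational $\gamma\in[0,1)$, consider

$$K_\gamma=\{(\xi_1,\xi_2,z):(\xi_1-\gamma z)^2+(1-\gamma)\xi_2^2+z^2\le1\}.$$

This ellipsoid is centered at the reference point, and $K_0$ is the unit ball. For $\gamma>0$, it is pitched nose up and its tail is $(-\gamma,0,-1)$. In coordinates centered at the tail, its lower boundary is

$$k(\xi)=\tfrac12(1-\gamma\xi_1)\big(\xi_1^2+(1-\gamma)\xi_2^2\big)+O(|\xi|^4).$$

Thus $k_{11}=1$, $k_{22}=1-\gamma$, $k_{12}=0$ and $k_{122}=-\gamma(1-\gamma)$. Definition 2 holds with $\alpha_0=0$.

By Theorems 1 and 2, *Problem 1 for $K_\gamma$ is algorithmically solvable in every compact semialgebraic safe set if and only if $\gamma=0$.* The exception for balls noted in [2] is therefore real, but it does not survive small changes of shape.

### B. Case Study 2: Barrier Certificates

Take the safe set of Theorem 1. Consider any sound algorithm for certifying viability. For example, it may raise the degree of a sum-of-squares certificate or refine a sample of the extent boundary indefinitely. Such an algorithm fails to certify infinitely many viable algebraic poses. Otherwise, adding the finitely many exceptions and using Lemma 1 would decide viability.

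For $x^*$, the usual certificates do not exist at all. Let $h$ be built from polynomials, exponentials, logarithms, restricted analytic functions, minima and maxima, with arbitrary real coefficients. Let $\mathcal T$ be semialgebraic. Then

$$\{x:h(\tau,x)\ge0\text{ for all }\tau\in\mathcal T\}$$

is definable in an o-minimal structure. By Theorem 1, it cannot be a controlled invariant subset of $\mathcal F$ containing $x^*$. This covers polynomial barriers, finite ReLU or sigmoid networks, and infinite families of such constraints indexed by the points of the body.

## VI. CONCLUDING REMARKS

For a constant-speed unicycle with bounded turning rate, the shape of the body can determine whether exact safety synthesis is possible. With a body that is rotationally symmetric about the reference axis, safety in compact semialgebraic sets is decidable and has semialgebraic certificates. With a nearly spherical ellipsoid, it can be undecidable, and safe motions can exist although none is computable.

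The negative result uses a three-dimensional body and trajectories with zero clearance. It does not rule out conservative filters that require a positive margin. We leave open the cases of a planar convex extent that is not round, and of safe sets with smooth boundary.
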